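# Accuracy-First Gaussian Differential Privacy and Universality of the Brownian Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** In accuracy-first differential privacy (DP), a mechanism reports its privacy bound after it has run. Räisä, Koskela and Honkela proved that ex-post Rényi DP is immune to post-processing and holds for the Brownian mechanism. They left open how to define ex-post Gaussian DP (GDP) and ex-post $f$-DP. We give both definitions. Ex-post GDP is immune to post-processing, composes, holds for the Brownian mechanism, and is strictly stronger than ex-post Rényi DP at all orders together. We also prove a converse: on each neighbouring pair, every ex-post GDP mechanism is a post-processing of a stopped Brownian motion. Finally, we bound the $\delta$ incurred by any monotone rule for reporting $\epsilon$ by a one-dimensional integral. Under a mild condition on the rule, this integral is tight up to an absolute constant.

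## 1 Introduction

Standard, or *ex-ante*, DP fixes a privacy bound before the data is analysed. An analyst with an accuracy target would rather reduce the noise until the target is met, and then report what this cost. Ligett et al. (2017) formalised such reports as *ex-post privacy*. The Brownian mechanism of Whitehouse et al. (2022) implements the idea with Gaussian noise and pays only for the last release.

Räisä et al. (2025) asked which ex-post definitions survive post-processing. Their main result is that ex-post Rényi DP (RDP), also introduced by Ghazi et al. (2025), does so and is satisfied by the Brownian mechanism. However, Rényi bounds lose information about Gaussian noise even when the noise level is fixed. They therefore proposed developing ex-post versions of GDP and $f$-DP (Dong et al., 2022).

**Contributions.** We replace ex-post RDP in their theorem by the strongest definition for which it can hold.

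1. We prove a general post-processing inequality. It shows that approximate ex-post privacy is immune to post-processing, which Räisä et al. left open (Section 3).
2. We define ex-post GDP and ex-post $f$-DP, and prove post-processing immunity, composition and a theorem for private validation. Withholding the output whenever the report exceeds a budget gives an exact ex-ante guarantee. This fails for ex-post RDP (Section 4).
3. Our main result is that the Brownian mechanism is ex-post GDP and is universal for the definition. An explicit recursion on privacy profiles decides whether a mechanism satisfies it (Section 5).
4. We determine the approximate ex-post privacy of the Brownian mechanism up to a constant factor in $\delta$, for all monotone reporting rules with $\epsilon\ge\mu^2$ at GDP parameter $\mu$. We also show that the RDP conversion of Balle et al. (2020) holds ex post and is sharp, answering another question of Räisä et al. (Section 6).

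### 1.1 Related Work

The closest works are Räisä et al. (2025) and Ghazi et al. (2025). Rogers et al. (2023) use the Brownian mechanism inside a fixed total budget. Privacy odometers give running tail bounds on the privacy loss (Rogers et al., 2016; Taylor et al., 2026).

GDP filters give an ex-ante guarantee for adaptively chosen GDP mechanisms under a fixed budget (Smith and Thakurta, 2022; Koskela et al., 2023). Our potentials generalise the supermartingale in the latter paper. Tran et al. (2026) and Regehr et al. (2026) show that the natural filter for arbitrary trade-off functions is invalid. Regehr et al. also track a residual budget, along one run of a filter. Our recursion instead divides a budget between the possible reports.

Several of our tools are classical. The characterisation is in the spirit of the comparison of experiments (Blackwell, 1953; Greenshtein, 1996) and of Rost's (1971) description of stopping distributions. Its limiting step follows Baxter and Chacon (1977). The convex minorant in our recursion comes from the shadow measure (Beiglböck and Juillet, 2016; Beiglböck et al., 2022). The upper bound in Section 6 is a discrete form of the local-time decomposition of option prices (Carr and Jarrow, 1990).

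## 2 Background

**Common Notations.** Output spaces are standard Borel, and the neighbouring relation $\sim$ is symmetric. Given a mechanism $\mathcal M$ and an ordered pair $X\sim X'$, we write $P,Q$ for the laws of $\mathcal M(X),\mathcal M(X')$. Their densities $p,q$ refer to a common base measure, which we omit from integrals. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 2.1 Differential Privacy Basics

The *profile* of a pair of finite measures is
$$H(\lambda)=\int(p-\lambda q)_+=\sup_A\,[P(A)-\lambda Q(A)],\qquad\lambda\ge0.$$
For each trade-off function $f$ there is a pair of distributions $(P_1,Q_1)$ such that a mechanism is $f$-DP exactly when all its profiles lie below that of $(P_1,Q_1)$ (Dong et al., 2022; Zhu et al., 2022). The pair $(\mathcal N(\mu,1),\mathcal N(0,1))$ gives $\mu$-GDP. Its profile at $\lambda=e^\epsilon\ge1$ is (Balle and Wang, 2018)
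$$\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big)=\int_0^\mu\varphi\Big(\frac\epsilon m-\frac m2\Big)\,dm.\tag{1}$$
The equality follows by differentiating in $\mu$.

### 2.2 Accuracy-First Differential Privacy

Following Räisä et al., an ex-post mechanism outputs a value $y$ together with a non-negative privacy bound, which we call its *report*. The densities $p,q$ are those of this pair. A *post-processing* replaces $y$ by a randomised function of the pair and keeps the report.

**Definition 2.1** (Ghazi et al., 2025; Räisä et al., 2025). A mechanism with report $\epsilon$ is *$\delta$-approximately ex-post private*, respectively *$\alpha$-ex-post RDP* for $\alpha>1$, if for all $X\sim X'$
$$\int(p-e^\epsilon q)_+\le\delta,\qquad\text{respectively}\qquad\int e^{(1-\alpha)\epsilon}p^\alpha q^{1-\alpha}\le1.$$
The case $\delta=0$ is *pure* ex-post privacy.

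Let $F$ have $\ell_2$-sensitivity $\Delta$ and let $B$ be a standard Brownian motion. The *Brownian mechanism* releases $F(X)+B_{\sigma_i^2}$ for $\infty\ge\sigma_1\ge\dots\ge\sigma_K>0$. Each $\sigma_i$ is chosen, possibly at random, from the earlier releases and is included in the output. Infinite variance means no release, and keeping $\sigma_i$ constant means stopping. Put $t=\Delta^2/\sigma_K^2$.

**Theorem 2.2** (Räisä et al., 2025, Theorem 4.2 and Corollary 5.3). *Post-processing preserves $\alpha$-ex-post RDP. The Brownian mechanism with report $\alpha t/2$ is $\alpha$-ex-post RDP.*

## 3 Post-Processing in Ex-Post Privacy

A *gauge* is a convex, lower semicontinuous, positively homogeneous function $h\colon[0,\infty)^2\to[0,\infty]$ with $h(0,0)=0$. By homogeneity, $\int h(p,q)$ does not depend on the base measure. For each value of the report, both integrands in Definition 2.1 are gauges. Full proofs of all our results are in Appendix A.

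**Theorem 3.1.** *Let $u(a,b,t)$ be Borel and a gauge for each value $t$ of the report. Then post-processing cannot increase $\int u(p,q,t)$. If $u$ is non-increasing in $t$, this also holds for post-processings that may raise the report.*

*Proof idea.* Apply Jensen's inequality conditionally on the new output and report.

In particular, approximate ex-post privacy is immune to post-processing for every $\delta\ge0$. Table 1 summarises the resulting picture.

| Definition | Post-processing immunity | Brownian mechanism |
|---|---|---|
| Pure ex-post privacy | yes | no |
| Probabilistic ex-post privacy | no | yes |
| Approximate ex-post privacy | yes† | yes |
| Ex-post RDP | yes | yes |
| Ex-post GDP | yes† | yes, and universal† |

*Table 1. Entries marked † are proved here. For the others, see Räisä et al. (2025).*

## 4 Ex-Post GDP and $f$-DP

**Definition of Ex-Post GDP and $f$-DP.** We measure privacy by how long one may watch a reference *stream*, whose law is either $\mathbf P$ or $\mathbf Q$.

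- The *Gaussian stream* has times $\mathbb T=[0,\infty)$. It is a Brownian motion $W$, with drift 1 under $\mathbf P$ and drift 0 under $\mathbf Q$.
- The *$f$-stream* has times $\mathbb T=\{0,1,\dots\}$. It consists of independent samples, from $P_1$ under $\mathbf P$ and from $Q_1$ under $\mathbf Q$.

Let $\mathcal F_t$ be the information up to time $t$, and let $\mathbf p_t,\mathbf q_t$ be the densities on $\mathcal F_t$. An ex-ante mechanism has *level $t$* if its profiles lie below that of $(\mathbf p_t,\mathbf q_t)$. For the two streams, this means $\sqrt t$-GDP and $f^{\otimes t}$-DP respectively. For a gauge $h$, put
$$T_sh(a,b)=\int h(a\mathbf p_s,b\mathbf q_s).$$
In the Gaussian case, $T_sh(a,b)=\mathbb E\,h(ae^{\sqrt sN-s/2},b)$ with $N$ standard normal.

**Definition 4.1.** A *potential* is a Borel function $u(a,b,t)$ such that each $u_t=u(\cdot,\cdot,t)$ is a gauge and $T_su_{t+s}\le u_t$ for all $s,t\in\mathbb T$.

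**Definition 4.2.** A mechanism with report $t\in\mathbb T$ is *ex-post private for the stream* if, for all $X\sim X'$ and all potentials $u$,
$$\int u(p,q,t)\le u(1,1,0).$$
For the Gaussian stream we call this *ex-post GDP*, and for the $f$-stream *ex-post $f$-DP*.

In ex-post GDP the report plays the role of $\mu^2$. In ex-post $f$-DP it counts uses of an $f$-DP mechanism, such as iterations of DP-SGD.

**Basic Properties.** Fix either stream. The first theorem compares the definition with ex-post RDP.

**Theorem 4.3.** *Ex-post privacy is preserved by post-processing, including post-processing that raises the report. It implies $\alpha$-ex-post RDP with report $r_\alpha t$ for every $\alpha>1$ with $r_\alpha<\infty$. Here $r_\alpha$ is the Rényi divergence of $\mathbf P$ from $\mathbf Q$ on $\mathcal F_1$, which is $\alpha/2$ for the Gaussian stream.*

*Proof idea.* Potentials decrease in $t$, and each Rényi order corresponds to one potential.

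Next, we connect the definition to ex-ante privacy. Theorem 4.3 of Räisä et al. needs an almost sure bound on the report. Here the budget may be checked after the run.

**Theorem 4.4.** *A mechanism of level $t$ is ex-post private with constant report $t$. Conversely, let $\mathcal M$ be ex-post private and $t_c\in\mathbb T$. Replace its whole output by $\bot$ whenever $t>t_c$. The resulting mechanism has level $t_c$.*

*Proof idea.* Use potentials that vanish after $t_c$.

**Theorem 4.5.** *Let $\mathcal M_1$ be ex-post private, and let $\mathcal M_2(\cdot\,;y_1,t_1)$ be ex-post private for each output $(y_1,t_1)$ of $\mathcal M_1$. Then releasing $(y_1,t_1,y_2,t_2)$ with report $t_1+t_2$ is ex-post private.*

*Proof idea.* Rescaling the first two arguments of a potential and shifting the third gives another potential.

By induction, this covers any finite sequence of ex-ante mechanisms with adaptively chosen levels. The next theorem lets a private validation set decide when to stop.

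**Theorem 4.6.** *Split the dataset so that neighbours differ in only one of two parts. Two procedures, each reading one part, interact and produce a transcript containing their reports $t_1,t_2$. Suppose that, for each procedure and every partner without access to the data, the transcript is ex-post private with that procedure's report. Then their joint transcript is ex-post private with report $\max(t_1,t_2)$.*

*Proof idea.* On a given neighbouring pair, one of the procedures is such a partner.

The implication in Theorem 4.3 cannot be reversed, however much the report is inflated.

**Proposition 4.7.** *There is a mechanism with output $(y,t)$ that is pure ex-post private with report $t/2$, and $\alpha$-ex-post RDP with report $\alpha t/2$ for all $\alpha>1$, but is not ex-post GDP with report $\psi(t)$ for any $\psi\colon[0,\infty)\to[0,\infty)$.*

*Proof idea.* In the example, the fact that the budget was exceeded already reveals too much.

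## 5 Ex-Post GDP for the Brownian Mechanism

**Theorem 5.1.** *The Brownian mechanism with report $t=\Delta^2/\sigma_K^2$ is ex-post GDP.*

Together with Theorem 4.3, this strengthens Theorem 2.2. We now show that nothing stronger is possible.

A Markov kernel $\kappa$ from the stream to outputs $(y,t)$ is *non-anticipating* if, for every $s$ and Borel $A\subseteq\{t\le s\}$, the variable $\kappa(A)$ agrees with an $\mathcal F_s$-measurable variable almost surely under both laws. Such a kernel describes a randomised rule that stops at time $t$ and computes $y$ from what it has seen.

A *grid* is a sequence $t_1<\dots<t_K$ in $\mathbb T$. Set $t_0=0$, $J_1=[0,t_1]$ and $J_i=(t_{i-1},t_i]$ for $i\ge2$. For a mechanism and a neighbouring pair, define
$$H_i(\lambda)=\int_{t\in J_i}(p-\lambda q)_+,\qquad\bar P_i=P(t>t_i),\qquad\bar Q_i=Q(t>t_i).$$
Composing a pair with $s$ units of the stream changes its profile $R$ to
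$$S_sR(\lambda)=\mathbb E_{\mathbf P}\,R(\lambda\mathbf q_s/\mathbf p_s).$$

> **Algorithm 1: Budget test.** Start from $R_0(\lambda)=(1-\lambda)_+$. For $i=1,\dots,K$:
> 1. Set $D_i=S_{t_i-t_{i-1}}R_{i-1}-H_i$.
> 2. Fail unless $D_i(\lambda)\ge(\bar P_i-\lambda\bar Q_i)_+$ for all $\lambda\ge0$.
> 3. Let $R_i$ be the greatest convex minorant of $D_i$ on $[0,\infty)$.

The function $R_i$ is the budget left for runs that report more than $t_i$. For a constant report and $K=1$, the test is the ex-ante definition.

**Theorem 5.2.** *For either stream and any mechanism $\mathcal M$, the following are equivalent.*

- (a) *$\mathcal M$ is ex-post private.*
- (b) *For all $X\sim X'$, the budget test passes on every grid.*
- (c) *For all $X\sim X'$, some non-anticipating kernel maps $\mathbf P$ to $P$ and $\mathbf Q$ to $Q$.*

*If all reports lie in one grid, it suffices to test that grid in* (b).

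*Proof idea.* A hyperplane separating $(P,Q)$ from all stopping rules defines an optimal stopping problem. Its value function is a potential that $\mathcal M$ violates. A stopping rule in turn shows that enough budget remains at each step. Finally, the remaining budgets make every potential inequality telescope.

Call a privacy definition *pairwise* if it imposes a fixed condition on $(P,Q)$ for all neighbours. Every definition in Table 1 is pairwise.

**Corollary 5.3.** *Let $\mathcal M$ be ex-post GDP with $K$ possible reports. On each neighbouring pair, it is a post-processing of a one-dimensional Brownian mechanism with at most $K$ releases and the same report. Hence $\mathcal M$ satisfies every pairwise definition that is immune to post-processing and holds for all Brownian mechanisms.*

## 6 Conversion to Approximate Ex-Post Privacy

A *reporting rule* is a non-decreasing function $\epsilon\colon\mathbb T\to[0,\infty]$, fixed before the run. Releasing $(y,t)$ with report $\epsilon(t)$ is approximately ex-post private with
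$$\delta(\mathcal M,\epsilon)=\sup_{X\sim X'}\int(p-e^{\epsilon(t)}q)_+.$$
Throughout, terms with $\epsilon=\infty$ are zero. Let $\delta_t(\epsilon)=\int(\mathbf p_t-e^\epsilon\mathbf q_t)_+$ be the ex-ante curve at level $t$.

**Theorem 6.1.** *If $\mathcal M$ is ex-post private for either stream and its reports lie in a grid, then*
$$\delta(\mathcal M,\epsilon)\le\sum_{i=1}^K\big[\delta_{t_i}(\epsilon(t_i))-\delta_{t_{i-1}}(\epsilon(t_i))\big].$$

*Proof idea.* Bound the value of optimal stopping by the total expected gain from all steps.

For DP-SGD with a data-dependent number of iterations, an ordinary $f$-DP accountant computes every term. In the Gaussian case we can remove the grid and prove a matching lower bound.

**Theorem 6.2.** *Every ex-post GDP mechanism and every reporting rule satisfy*
$$\delta(\mathcal M,\epsilon)\le I(\epsilon):=\int_0^\infty\varphi\Big(\frac{\epsilon(m^2)}m-\frac m2\Big)\,dm.$$
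*There is an absolute constant $c>0$ such that, if $\epsilon(t)\ge t$ for all $t$, some one-dimensional Brownian mechanism has $\delta(\mathcal M,\epsilon)\ge c\,I(\epsilon)$.*

*Proof idea.* For the upper bound, refine the grid. For the lower bound, draw noise levels at random and stop when the privacy loss slightly exceeds the report. A second-moment estimate controls the overlap of these events.

Thus formula (1) remains an upper bound when $\epsilon$ varies under the integral. A rule that is constant up to $\mu^2$ and infinite afterwards recovers (1) exactly. We can also choose how to spend $\delta$.

**Corollary 6.3.** *Let $\eta$ be a non-increasing probability density on $(0,\infty)$ with $\sqrt{2\pi}\,\delta\eta\le1$. Every ex-post GDP mechanism is $\delta$-approximately ex-post private with $\epsilon(0)=0$ and*
$$\epsilon(t)=\frac t2+\sqrt{2t\ln\frac1{\sqrt{2\pi}\,\delta\,\eta(\sqrt t)}}.$$

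*Proof.* This rule is non-decreasing, and the integrand of $I(\epsilon)$ is $\delta\eta(m)$. ∎

Theorem 2.2 and the conversion of Ghazi et al. (2025, Lemma 7) give the report
$$\frac{\alpha t}2+\frac{\ln(1/\delta)}{\alpha-1}\ \ge\ \frac t2+\sqrt{2t\ln(1/\delta)}.\tag{2}$$
Suppose that $t\le\mu^2$ always, where $\sqrt{2\pi}\,\delta\le\mu<\sqrt{2\pi}$. With $\eta$ uniform on $(0,\mu]$, Corollary 6.3 is strictly below the right side of (2) at every positive attainable $t$. One rule therefore beats this bound for all orders $\alpha$ at once.

For a single order, we find the exact answer.

**Theorem 6.4.** *Let $\beta\ge0$. Adding $\beta$ to the report of an $\alpha$-ex-post RDP mechanism makes it approximately ex-post private with*
$$\delta=\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\,e^{-(\alpha-1)\beta}.$$
*Brownian mechanisms with $\epsilon(t)=\alpha t/2+\beta$ come arbitrarily close to this value.*

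*Proof idea.* The pointwise inequality of Canonne et al. (2020) applies, and a stopping rule can wait until it is an equality.

Table 2 evaluates these bounds at the seven noise levels in the synthetic data experiment of Räisä et al. As in their conversion table, query selection is excluded.

| RDP report, $\alpha=20$ | Räisä et al. | Theorem 6.4 | Corollary 6.3 |
|---|---|---|---|
| 0.0100 | 0.616 | 0.407 | 0.138 |
| 0.0215 | 0.628 | 0.419 | 0.203 |
| 0.0464 | 0.653 | 0.444 | 0.299 |
| 0.1000 | 0.706 | 0.497 | 0.440 |
| 0.2154 | 0.822 | 0.613 | 0.649 |
| 0.4642 | 1.071 | 0.862 | 0.960 |
| 1.0000 | 1.606 | 1.397 | 1.425 |

*Table 2. Ex-post $\epsilon$ at $\delta=10^{-5}$, rounded up. The last column uses uniform $\eta$ with $\mu^2=0.1$. A column must be chosen before the run.*

## 7 Discussion and Conclusion

**Interpreting Ex-Post GDP.** Everything an adversary sees, including the report $t$, could have been produced by watching a Brownian motion with drift 0 or 1 and choosing to stop at time $t$. Ex-post GDP thus relates to sequential testing as GDP relates to testing with a fixed sample size.

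**Limitations.** The simulating rule depends on the neighbouring pair, as it does for ex-ante GDP. Pure ex-post privacy does not imply ex-post GDP, so ex-post RDP covers more mechanisms. The constant $c$ is not optimised: our proof gives $3\cdot10^{-5}$.

Ex-post $f$-DP reports powers of one trade-off function. Some restriction is necessary. With arbitrary trade-off functions as reports, Theorems 4.4 and 4.5 would make the natural filter valid, contradicting Tran et al. (2026) and Regehr et al. (2026).

**Conclusion.** Ex-post GDP keeps the basic tools of ex-post RDP and captures exactly what post-processed Brownian mechanisms can reveal. It also gives smaller reported values of $\epsilon$ without changing the mechanism.

## Appendix A: Missing Proofs

### A.1 Preliminary Lemmas and Definitions

A gauge is the supremum of countably many linear functions, so it satisfies Jensen's inequality. In particular $h\le T_sh$, and every potential is non-increasing in $t$. The function $T_sh$ is again a gauge, with lower semicontinuity following from Fatou's lemma.

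The stream has stationary independent increments. Hence $T_sT_{s'}=T_{s+s'}$ and, for $\mathcal F_t$-measurable $\xi\ge0$,
$$\int\xi\,h(\mathbf p_{t+s},\mathbf q_{t+s})=\int\xi\,T_sh(\mathbf p_t,\mathbf q_t).\tag{3}$$
For a pair $C$ of finite measures, $\langle h,C\rangle$ denotes the integral of $h$ evaluated at its densities.

**Lemma A.1.** *Suppose that $C$ and $C'$ have the same two total masses and that the profile of $C$ lies below that of $C'$. Then $\langle h,C\rangle\le\langle h,C'\rangle$ for every gauge $h$.*

*Proof.* On the quadrant, a maximum of finitely many linear functions equals a linear function plus a non-negative combination of functions $(a-\lambda b)_+$. The claim holds for such maxima. Every gauge is an increasing limit of non-negative ones, so monotone convergence finishes the proof. ∎

**Lemma A.2.** *Given a grid and Lipschitz gauges $g_1,\dots,g_K$, define*
$$v_K=g_K,\qquad v_i=\max(g_i,T_{t_{i+1}-t_i}v_{i+1}),\qquad V=T_{t_1}v_1(1,1).$$
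*Every ex-post private mechanism satisfies $\sum_i\int_{t\in J_i}g_i(p,q)\le V$. Moreover, there are disjoint events $E_i\in\mathcal F_{t_i}$ with $\sum_i\int_{E_i}g_i(\mathbf p_{t_i},\mathbf q_{t_i})=V$.*

*Proof.* Set $u_t=T_{t_i-t}v_i$ for $t\in J_i$, and $u_t=0$ for $t>t_K$. If $t\in J_i$ and $t+s\in J_j$, then
$$T_su_{t+s}=T_{t_i-t}T_{t_j-t_i}v_j\le T_{t_i-t}v_i=u_t.$$
So $u$ is a potential. The first claim follows because $u_t\ge g_i$ on $J_i$ and $u(1,1,0)=V$.

Let $E_i$ be the event that $i$ is the first index with $v_i=g_i$ at $(\mathbf p_{t_i},\mathbf q_{t_i})$. Before that index, $v_i=T_{t_{i+1}-t_i}v_{i+1}$. Applying (3) successively gives the second claim. ∎

### A.2 Post-Processing and Basic Theorems

**Proof of Theorem 3.1.** Use $(P+Q)/2$ as base measure. Draw $(y,t)$ from it and post-process to obtain $(y',t')$. Relative to the law of $(y',t')$, the new densities are $p'=\mathbb E[p\mid y',t']$ and $q'=\mathbb E[q\mid y',t']$. The conditioning fixes $t'$, so
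$$u(p',q',t')\le\mathbb E[u(p,q,t')\mid y',t']\le\mathbb E[u(p,q,t)\mid y',t'].$$
The second step uses $t'=t$, or $t'\ge t$ and monotonicity. Take expectations. ∎

**Proof of Theorem 4.3.** The first claim is Theorem 3.1. For the second, take $h(a,b)=a^\alpha b^{1-\alpha}$, with value $0$ at $a=0$ and $\infty$ at $b=0<a$. Then $T_sh=e^{(\alpha-1)r_\alpha s}h$. Hence $e^{(1-\alpha)r_\alpha t}h$ is a potential with initial value 1. ∎

**Proof of Theorem 4.4.** At level $t$, Lemma A.1 gives $\int u_t(p,q)\le T_tu_t(1,1)\le u_0(1,1)$.

For the converse, the profile after replacement is
$$\int_{t\le t_c}(p-\lambda q)_++\big(P(t>t_c)-\lambda Q(t>t_c)\big)_+.$$
If the second term vanishes, apply Lemma A.2 with the grid $\{t_c\}$ and $g_1=(a-\lambda b)_+$. Otherwise the expression equals $1-\lambda+\int_{t\le t_c}(\lambda q-p)_+$. The lemma with $g_1=(\lambda b-a)_+$ bounds this by
$$1-\lambda+\int(\lambda\mathbf q_{t_c}-\mathbf p_{t_c})_+=\int(\mathbf p_{t_c}-\lambda\mathbf q_{t_c})_+.\qquad∎$$

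**Proof of Theorem 4.5.** The joint densities factor as $p_1p_2$ and $q_1q_2$. For a fixed first output, $(a,b,t)\mapsto u(p_1a,q_1b,t_1+t)$ is a potential. Therefore
$$\iint u(p_1p_2,q_1q_2,t_1+t_2)\le\int u(p_1,q_1,t_1)\le u(1,1,0).\qquad∎$$

**Proof of Theorem 4.6.** Suppose $X$ and $X'$ share their second part. The second procedure, with that part built in, is a partner without access to the data. The potential inequalities thus hold for this pair with report $t_1$. By Theorem 3.1 they hold with report $\max(t_1,t_2)$. The other case is symmetric. ∎

**Proof of Proposition 4.7.** Let the only neighbours be $X_k\sim X_k'$ for integers $k\ge2$. Output $(y,t)=(k,2k)$ with probability $1/2$ on $X_k$ and $e^{-k}$ on $X_k'$. Otherwise output $(0,2)$. Always $|\ln(p/q)|\le t/2$. This gives pure ex-post privacy and bounds each RDP integrand by $p$.

Suppose that the report $\psi(t)$ gave ex-post GDP. Apply Theorem 4.4 with $t_c=\psi(2)$. The resulting mechanism still reveals whether $y\ne0$, an event with probabilities $1/2$ and $e^{-k}$. Its profile at $\lambda=e^k/4$ is thus at least $1/4$. This contradicts $\sqrt{t_c}$-GDP as $k\to\infty$. The same event shows that withholding outputs with $t>2$ gives no finite ex-ante RDP bound. ∎

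### A.3 Ex-Post GDP and Universality of the Brownian Mechanism

**Proof of Theorem 5.1.** By Theorem 5.2 of Räisä et al. (2025), the Brownian releases have the same law as the running precision-weighted averages of adaptively chosen Gaussian mechanisms with precisions $\sigma_i^{-2}-\sigma_{i-1}^{-2}$, where $\sigma_0=\infty$. The $i$th has level $\Delta^2(\sigma_i^{-2}-\sigma_{i-1}^{-2})$, and a random choice of the next variance has level 0. The levels sum to $t$. Apply Theorems 4.4, 4.5 and 4.3. ∎

**Proof of Theorem 5.2.** Fix $X\sim X'$ and put $\Lambda=(\mathbf P+\mathbf Q)/2$.

**(a) ⇒ (c), finite approximation.** Embed the space of values $y$ in $[0,1]$. Fix a grid and partition $[0,1]$ into $n$ equal intervals $Y_j$. Put $A_{ij}=Y_j\times J_i$.

Consider families of $\mathcal F_{t_i}$-measurable functions $\psi_{ij}\ge0$ with $\sum_{ij}\psi_{ij}\le1$. They form a convex, weakly compact subset of $L^2(\Lambda)^{Kn}$. Hence the vectors $(\mathbb E_{\mathbf P}\psi_{ij},\mathbb E_{\mathbf Q}\psi_{ij})_{ij}$ form a compact convex set $\mathcal C$.

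We claim that $(P(A_{ij}),Q(A_{ij}))_{ij}\in\mathcal C$. Otherwise there are linear functions $\ell_{ij}$ on $\mathbb R^2$ with
$$\sum_{ij}\ell_{ij}(P(A_{ij}),Q(A_{ij}))>\max_{x\in\mathcal C}\sum_{ij}\ell_{ij}(x_{ij}).$$
Apply Lemma A.2 with $g_i=\max(0,\max_j\ell_{ij})$. The left side is at most $\sum_i\int_{t\in J_i}g_i(p,q)\le V$. For the right side, let $\psi_{ij}$ indicate that $E_i$ occurs and that $j$ is the first maximiser of $\ell_{ij}(\mathbf p_{t_i},\mathbf q_{t_i})$, with positive maximum. This family attains $V$, a contradiction.

**(a) ⇒ (c), passage to the limit.** At stage $n$, use the grid $\{0,1/n,\dots,n\}\cap\mathbb T$ and a family $\psi_{ij}$ given by the claim. Define a kernel $\kappa_n$ into the compact space $[0,1]\times[0,\infty]$ by placing mass $\psi_{ij}$ at $(j/n,t_i)$ and the remainder at $(0,\infty)$. The images of $\mathbf P,\mathbf Q$ under $\kappa_n$ converge weakly to $P,Q$.

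We may take the stream space to be Polish. The joint laws $\Lambda\otimes\kappa_n$ are then tight, so a subsequence converges to some $\Lambda\otimes\kappa$. For continuous $g$, the functions $\kappa_ng$ are uniformly bounded. Bounded continuous functions are dense in $L^2(\Lambda)$, so $\kappa_ng\to\kappa g$ weakly in $L^2(\Lambda)$. Testing against $d\mathbf P/d\Lambda$ and $d\mathbf Q/d\Lambda$ shows that $\kappa$ maps $\mathbf P,\mathbf Q$ to $P,Q$.

It remains to check non-anticipation. For the $f$-stream, read $\mathcal F_{s'}$ as $\mathcal F_{\lfloor s'\rfloor}$. If $g$ vanishes for $t\ge s'$, every $\kappa_ng$ is $\mathcal F_{s'}$-measurable. So is the weak limit $\kappa g$, up to a $\Lambda$-null set. A monotone class argument extends this to $\kappa(A)$ for Borel $A\subseteq\{t<s'\}$.

For $A\subseteq\{t\le s\}$, the variable $\kappa(A)$ is therefore almost surely $\mathcal F_{s'}$-measurable for all $s'>s$. This settles the discrete case. In the Gaussian case, $\bigcap_{s'>s}\mathcal F_{s'}$ agrees with $\mathcal F_s$ up to $\mathbf Q$-null sets. These sets are also $\mathbf P$-null, since the two laws are equivalent on $\mathcal F_{s+1}$.

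**(c) ⇒ (b).** Let $\xi_0=1$ and $\xi_i=1-\kappa(\{t\le t_i\})$. Let $G_i$ be the profile of $(\xi_i\mathbf P,\xi_i\mathbf Q)$ on $\mathcal F_{t_i}$. This pair has masses $\bar P_i,\bar Q_i$, so $G_i(\lambda)\ge(\bar P_i-\lambda\bar Q_i)_+$.

For $A\subseteq\{t\in J_i\}$, the variable $\kappa(A)$ is $\mathcal F_{t_i}$-measurable and at most $\xi_{i-1}-\xi_i$. Taking the supremum of $P(A)-\lambda Q(A)$ over such sets and using (3) gives
$$H_i(\lambda)\le\int(\xi_{i-1}-\xi_i)(\mathbf p_{t_i}-\lambda\mathbf q_{t_i})_+=S_{t_i-t_{i-1}}G_{i-1}(\lambda)-G_i(\lambda).$$
We have $G_0=R_0$. If $G_{i-1}\le R_{i-1}$, the display gives $G_i\le D_i$, so step $i$ passes. Since $G_i$ is convex, also $G_i\le R_i$, and the induction continues.

**(b) ⇒ (a), one grid.** Put $\bar P_0=\bar Q_0=1$. By induction, $R_i$ is convex, $R_i(0)=\bar P_i$, and
$$(\bar P_i-\lambda\bar Q_i)_+\le R_i(\lambda)\le1.$$
It is therefore non-increasing and continuous at 0. Its second derivative is a measure $\nu$ on $(0,\infty)$ of mass $|\nu|=-R_i'(0+)\le\bar Q_i$. Writing $\mathsf d_x$ for a point mass, define the pair
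$$C_i=\big(x\,\nu(dx)+R_i(\infty)\,\mathsf d_\infty,\ \ \nu+(\bar Q_i-|\nu|)\,\mathsf d_0\big).$$
Its profile is $R_i(\infty)+\int(x-\lambda)_+\,\nu(dx)=R_i(\lambda)$, and its masses are $\bar P_i,\bar Q_i$.

The disjoint union of $C_i$ with the part of $(P,Q)$ on $\{t\in J_i\}$ has profile $R_i+H_i\le S_{t_i-t_{i-1}}R_{i-1}$. It has the same masses as $C_{i-1}$. Compare it, by Lemma A.1, with $C_{i-1}$ composed with $t_i-t_{i-1}$ units of the stream. For every potential $u$,
$$\langle u_{t_i},C_i\rangle+\int_{t\in J_i}u_{t_i}(p,q)\le\langle T_{t_i-t_{i-1}}u_{t_i},C_{i-1}\rangle\le\langle u_{t_{i-1}},C_{i-1}\rangle.$$
Chaining these inequalities yields
$$\sum_i\int_{t\in J_i}u(p,q,t_i)\le u(1,1,0).\tag{4}$$
This proves (a) if all reports lie in the grid, and with it the last sentence of the theorem. For the $f$-stream, the grids $\{0,\dots,n\}$ and monotone convergence give (a) in general.

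**(b) ⇒ (a), continuous reports.** The sets $O_t=\{(a,b,r):r<u(a,b,t)\}$ are relatively open and shrink as $t$ grows. Suppose that some $u(a,b,\cdot)$ is not right-continuous at $t$. Then some point of $O_t$ lies in no $O_s$ with $s>t$. A member $U$ of a fixed countable base contains this point and lies in $O_t$, and $t=\max\{s:U\subseteq O_s\}$. So there are only countably many such times.

Choose increasing grids whose union is dense in $[0,\infty)$ and contains these times. The integrands in (4) converge pointwise to $u(p,q,t)$. Fatou's lemma gives (a). ∎

**Proof of Corollary 5.3.** Let the reports be $t_1<\dots<t_K$ and take $\kappa$ from Theorem 5.2. Replace it by its regular conditional expectation under $\mathbf Q$ given $W_{t_1},\dots,W_{t_K}$. Both output laws are unchanged, because the likelihood ratio on $\mathcal F_{t_K}$ depends only on $W_{t_K}$. By independence of increments, the restriction of the new kernel to $\{t=t_i\}$ depends only on $W_{t_1},\dots,W_{t_i}$. Let $s_i$ be its mass.

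Take $F(X)=1$, $F(X')=0$, $\Delta=1$ and $\sigma_i^2=1/t_i$. By time inversion, the rescaled releases $t_i(F+B_{1/t_i})$, read as 0 when $t_i=0$, have the joint law of the $W_{t_i}$. After release $i$, stop with probability $s_i/(1-\sum_{j<i}s_j)$. Then post-process by drawing $y$ from the normalised restriction of the kernel. This reproduces $P$ and $Q$. ∎

### A.4 Conversion Theorems

**Proof of Theorem 6.1.** For any $0\le\epsilon_1\le\dots\le\epsilon_K$, apply Lemma A.2 with $g_i=(a-e^{\epsilon_i}b)_+$. Put
$$d_i=\sum_{j>i}\big(T_{t_j-t_i}g_j-T_{t_{j-1}-t_i}g_j\big)\ge0.$$
We show $v_i\le g_i+d_i$ by backward induction. The case $i=K$ is immediate. For the step,
$$T_{t_{i+1}-t_i}v_{i+1}\le T_{t_{i+1}-t_i}(g_{i+1}+d_{i+1})=g_{i+1}+d_i\le g_i+d_i.$$
Since $\delta_0(\epsilon_1)=0$, every ex-post private mechanism satisfies
$$\sum_i\int_{t\in J_i}(p-e^{\epsilon_i}q)_+\le V\le\sum_i\big[\delta_{t_i}(\epsilon_i)-\delta_{t_{i-1}}(\epsilon_i)\big].\tag{5}$$
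Take $\epsilon_i=\epsilon(t_i)$. ∎

**Proof of Theorem 6.2, upper bound.** Take $\epsilon_i=\epsilon(t_{i-1})$ in (5). By monotonicity and (1),
$$\int_{t\le t_K}(p-e^{\epsilon(t)}q)_+\le\sum_i\int_{\sqrt{t_{i-1}}}^{\sqrt{t_i}}\varphi\Big(\frac{\epsilon(t_{i-1})}m-\frac m2\Big)\,dm.$$
Fix $t_K$ and let the mesh tend to zero. A monotone rule is continuous almost everywhere, so bounded convergence applies. Then let $t_K\to\infty$. ∎

**Proof of Theorem 6.2, lower bound.** Write $I=I(\epsilon)$ and
$$z(m)=\frac{\epsilon(m^2)}m-\frac m2\ge\frac m2,\qquad w(m)=1+z(m).$$
Then $I\le1$, and we may assume $I>0$. The interval $(0,I)$ contributes at most $I/\sqrt{2\pi}<I/2$ to the integral. Hence there is a bounded Borel set $G\subseteq[I,\infty)$ on which $z$ is bounded and $\int_G\varphi(z)\,dm\ge I/2$.

**Stopping events.** Use the one-dimensional mechanism from the proof of Corollary 5.3, and work under $\mathbf P$. The log-likelihood ratio at $t=m^2$ is $m^2/2+mN_m$, where $N_m$ is standard normal. For $m'<m$, the correlation of $N_m$ and $N_{m'}$ is $\rho=m'/m$. The integral defining $\delta(\mathcal M,\epsilon)$ is the expectation, at the stopping level, of the payoff
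$$\big(1-e^{-m(N_m-z(m))}\big)_+.$$

Let $A_m$ be the event that $N_m$ lies in the window $[z+1/w,\,z+2/w]$. Every $x$ in this window satisfies
$$x\ge1,\qquad w\le2x,\qquad e^{-2}\varphi(z)\le\varphi(x)\le\varphi(z).\tag{6}$$
Since $m/w\le2$ and $1-e^{-s}\ge s/(1+s)$, the payoff on $A_m$ is at least $r(m)=m/(3w)$. Set
$$\bar I=\int_Gw\,\mathbf P(A_m)\,dm\ \ge\ \frac I{2e^2}.$$

**A random list of levels.** For $\gamma>0$, the measure $\gamma w^2\,dm/m$ on $G$ is finite. Let the integer $n$ exceed its mass. Draw $n$ independent levels from $1/n$ times this measure, discarding a draw with the remaining probability. Release at these levels in increasing order. Stop at the first $m$ where $A_m$ occurs, or at the end of the list. The payoff is at least
$$\sum_jr(m_j)\mathbf 1_{A_{m_j}}\Big(1-\sum_{k:\,m_k<m_j}\mathbf 1_{A_{m_k}}\Big).$$
With $w'=w(m')$, its expectation is at least $\gamma\bar I/3-\gamma^2\Sigma$, where
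$$\Sigma=\frac13\iint_{m,m'\in G,\ m'<m}w\,w'^2\,\mathbf P(A_m\cap A_{m'})\,\frac{dm\,dm'}{m'}.$$
We will show $\Sigma\le55\bar I$. Then $\gamma=1/330$ gives expected payoff at least $\bar I/1980\ge3\cdot10^{-5}I$. Some fixed list does at least as well, which proves the theorem.

**Bounding the overlap.** Let $U,U'$ be independent and uniform on $[1,2]$. Put $x=z(m)+U/w$ and $x'=z(m')+U'/w'$. Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$. Then
$$ww'\,\mathbf P(A_m\cap A_{m'})=\mathbb E\,\varphi_\rho(x,x'),\qquad\mathbb E\int_G\varphi(x)\,dm=\mathbb E\int_G\varphi(x')\,dm'=\bar I.$$
By (6),
$$\Sigma\le\frac23\,\mathbb E\iint_{m,m'\in G,\ m'<m}x'\varphi_\rho(x,x')\,\frac{dm\,dm'}{m'}.\tag{7}$$
For fixed $U,U'$, the value $x$ depends only on $m$, and $x'$ only on $m'$. With $m$ fixed, the measure $dm'/m'$ becomes $d\rho/\rho$. With $m'$ fixed, $dm/m'$ becomes $d\rho/\rho^2$. We split the expected integral in (7) into three parts.

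*Case 1: $\rho\ge1/4$.* Let $v=\min(x,x')$ and $d=|x-x'|$. Conditioning on the smaller coordinate gives
$$\varphi_\rho(x,x')=\frac{\varphi(v)}{\sqrt{2\pi(1-\rho^2)}}\exp\Big(-\frac{(d+(1-\rho)v)^2}{2(1-\rho^2)}\Big).$$
The fraction in the exponent is at least $d^2/2+(1-\rho)v^2/4$. Also $x'e^{-d^2/2}\le v+1\le2v$. With $k(v,\rho)=v(1-\rho)^{-1/2}e^{-(1-\rho)v^2/4}$, it follows that
$$x'\varphi_\rho(x,x')\le\varphi(x)k(x,\rho)+\varphi(x')k(x',\rho).$$
For every $v>0$ we have $\int_0^1k(v,\rho)\,d\rho\le2\sqrt\pi$. Integrate the first term with $m$ fixed and the second with $m'$ fixed. The contribution is at most $(4+16)\cdot2\sqrt\pi\,\bar I<71\bar I$.

In the other two cases $\rho<1/4$, so $\varphi_\rho(x,x')\le\sqrt{2\pi}\,\varphi(x)\varphi(x')e^{\rho xx'}$.

*Case 2: $\rho<1/4$ and $x'\ge4\rho x$.* Here
$$x'\varphi_\rho(x,x')\le\varphi(x)\,x'e^{-x'^2/4}\le2\varphi(x)\varphi(x')^{1/4}.$$
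Hölder's inequality, (6) and $G\subseteq[I,\infty)$ give
$$\int_G\varphi(x')^{1/4}\frac{dm'}{m'}\le I^{1/4}\Big(\int_I^\infty s^{-4/3}\,ds\Big)^{3/4}=3^{3/4}.$$
The contribution is at most $2\cdot3^{3/4}\bar I<5\bar I$.

*Case 3: $\rho<1/4$ and $x'<4\rho x$.* Now $\rho xx'\le x^2/4$ and $x'\le x'^2\le16\rho^2x^2$. Therefore
$$x'\varphi_\rho(x,x')\le16\rho^2x^2e^{-x^2/4}\varphi(x')\le24\rho^2\varphi(x').$$
Integrating with $m'$ fixed gives a contribution of at most $6\bar I$.

Altogether, $\Sigma\le\frac23\cdot82\,\bar I\le55\bar I$. ∎

**Proof of Theorem 6.4.** The maximum of $(\ell-e^\beta)/\ell^\alpha$ over $\ell>0$ is the stated $\delta$, attained at $\ell=\alpha e^\beta/(\alpha-1)$. Taking $\ell=p/(e^\epsilon q)$ gives
$$(p-e^{\epsilon+\beta}q)_+\le\delta\,e^{(1-\alpha)\epsilon}p^\alpha q^{1-\alpha}.$$
Integration proves the first claim.

For the second, let $L_t=W_t-t/2$ be the log-likelihood ratio. Release on a grid, and stop once $L_t-\alpha t/2>x_*:=\beta+\ln\frac\alpha{\alpha-1}$. The payoff $(1-e^{\epsilon(t)-L_t})_+$ is then at least $1/\alpha$. Under $\mathbf P$, the process $L_t-\alpha t/2$ is a Brownian motion with drift $-(\alpha-1)/2$, whose supremum exceeds $x_*$ with probability $e^{-(\alpha-1)x_*}$. Along increasing grids with dense union, the probability of stopping in this way tends to that value. Finally, $e^{-(\alpha-1)x_*}/\alpha=\delta$. ∎
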